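# A Short Stability Proof for Event–Triggered Observer–Based Controllers of a Class of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of a theorem of Etienne, Di Gennaro and Barbot on observer–based control with asynchronous event–triggered sensors and actuators. The theorem concerns globally Lipschitz systems whose observer and observation error have ISS Lyapunov functions with at least linear decay rates and at most linear gains. We keep its hypotheses, its triggering conditions and its whole range of parameters. One estimate on the past of the state bounds all the sampling errors. Integrating the hypotheses then shows that every trajectory has finite length, which gives global asymptotic stability.

## I. Introduction

When a feedback loop is closed over a network, one has to decide when each sensor and actuator value is transmitted. In event–triggered control, a new value is sent when the last one has become too inaccurate; see [5] for an introduction. State feedback for nonlinear systems was treated in [10] under an input–to–state stability (ISS) assumption, and output feedback for linear systems in [3], [11]. In [11], [12] each node waits for a fixed time after transmitting, and then monitors a local threshold. Etienne, Di Gennaro and Barbot [4, Theorem 1] showed that such a policy stabilizes a class of globally Lipschitz observer–based loops satisfying two ISS assumptions. A related result for synchronous transmissions, under different assumptions, is proved in [1] with a hybrid Lyapunov function.

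The proof in [4] rests on four lemmas. It constructs comparison functions for a composite ISS Lyapunov function, and shows that one of them has a Lipschitz inverse. Following [10], it then differentiates the quotient of each sampling error by the state norm, and applies the comparison lemma. Finally, it passes through auxiliary centralized triggering conditions. The closest earlier proof [12] is also based on quotients and centralized conditions, with a Riccati equation for each node.

Our objective is to prove the theorem of [4] without these constructions. We use two observations.

1. A state with $\|\dot X\|\le c\|X\|$ cannot shrink faster than $e^{-ct}$. Its recent displacement is therefore small compared with its *present* norm, and this bounds the errors of all the nodes at once.
2. The ISS inequalities, once integrated, bound the length of the trajectory. This gives both stability and convergence.

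Besides calculus, we use only existence and uniqueness for globally Lipschitz differential equations. The proof includes the continuation step left implicit in [4], where Lemma 3 assumes the error bound that it is later used to establish.

The ingredients have precedents. The aim of keeping each node's error below a fraction of the state norm comes from [10], [12]. The distinction between waiting and monitoring is used in [8], [12]. The exponential lower bound is classical [6, Ch. 3], and direct estimates of increments are used for linear event–triggered systems, for instance in [2]. Integral estimates for ISS systems appear in [9], and integral gains for networked systems in [7].

Section II describes the closed loop. Section III contains the hypotheses, the theorem and its proof. It also treats a second reading of one constant of [4], which the argument given there does not cover. Section IV computes the constants for a family of examples, and Section V concludes.

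*Notation:* We write $|\cdot|$ for the 1–norm and $\|\cdot\|$ for the Euclidean norm, so that $\|v\|\le|v|\le\sqrt d\,\|v\|$ on $\mathbb R^d$. Lipschitz means globally Lipschitz, and $L_f>0$ is a Euclidean Lipschitz constant of $f$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. Integrals are taken with respect to time.

## II. Problem Formulation and Definitions

### A. The Closed Loop and the Triggering Policy

Consider the plant and the observer–based controller

$$
\dot x=f_s(x,\bar u),\quad y=h(x),\qquad\quad \dot{\hat x}=f_o(\hat x,\bar u,\bar y),\quad u=\gamma(\hat x),
$$

where $x,\hat x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $\bar u,\bar y$ are the last transmitted values. As is implicit in [4], the maps $f_s,f_o,h,\gamma$ vanish at the origin. With $z=x-\hat x$, $e_u=u-\bar u$ and $e_y=y-\bar y$, the closed loop is

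$$
\begin{aligned}
\dot{\hat x}&=f_o(\hat x,\bar u,\bar y),\\
\dot z&=f_s(\hat x+z,\bar u)-f_o(\hat x,\bar u,\bar y)=g(z,\theta_1(e_u),\theta_2(e_y),\hat x).
\end{aligned}\tag{1}
$$

Here $\bar u=\gamma(\hat x)-e_u$, $\bar y=h(\hat x+z)-e_y$, and $\theta_1,\theta_2$ describe how the sampling errors enter the second equation. We abbreviate (1) as $\dot X=G(X,E)$, with $X=(\hat x,z)$ and $E=(e_u,e_y)$.

The vectors $u$ and $y$ are split into $q\ge1$ actuator nodes and $r\ge1$ sensor nodes. A single index $i$ runs over all of them. The signal of node $i$ is $w_i(X)=\gamma_i(\hat x)$ for an actuator, and $w_i(X)=h_i(\hat x+z)$ for a sensor. Given $\tau_i,\rho_i>0$, node $i$ transmits at $t_0^i=0$ and at

$$
t_{k+1}^i=\inf\Big\{t\ge t_k^i+\tau_i\ :\ \|w_i(X(t))-w_i(X(t_k^i))\|>\rho_i\|w_i(X(t))\|\Big\},\tag{2}
$$

with $\inf\emptyset=\infty$. On $[t_k^i,t_{k+1}^i)$, the corresponding block of $E$ is $e_i(t)=w_i(X(t))-w_i(X(t_k^i))$.

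### B. Definitions

**Definition 1.** Node $i$ is *waiting* on the intervals $[t_k^i,t_k^i+\tau_i)$, and *monitoring* on the intervals $[t_k^i+\tau_i,t_{k+1}^i)$. ⋄

**Definition 2.** The origin of (1), (2) is *globally asymptotically stable* if every solution exists on $[0,\infty)$ and tends to $0$, and $\sup_{t\ge0}\|X(t)\|\to0$ as $X(0)\to0$. ⋄

## III. Main Result

### A. Hypotheses and Triggering Parameters

The assumptions are those of [4]. The functions $V_c,V_o$ are continuous. We require their differentiability, and the inequalities on their derivatives, only away from the origin, so that square roots of quadratic forms are allowed.

- $(A_1)$ There are $V_c$ and $\alpha_{c,1},\alpha_{c,2},\alpha_{c,3},\beta_c\in\mathcal K$, with $\alpha_{c,3}^{-1},\beta_c$ Lipschitz, such that for all $\hat x,z,E$
$$
\alpha_{c,1}(|\hat x|)\le V_c(\hat x)\le\alpha_{c,2}(|\hat x|),\qquad \frac{\partial V_c}{\partial\hat x}f_o\le-\alpha_{c,3}(|\hat x|)+\beta_c(|(z,E)|).
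$$
- $(A_2)$ There are $V_o$ and $\alpha_{o,1},\alpha_{o,2},\alpha_{o,3},\beta_o\in\mathcal K$, with $\alpha_{o,3}^{-1},\beta_o$ Lipschitz, such that for all $\hat x,z,E$
$$
\alpha_{o,1}(|z|)\le V_o(z)\le\alpha_{o,2}(|z|),\qquad \frac{\partial V_o}{\partial z}g\le-\alpha_{o,3}(|z|)+\beta_o(|E|).
$$
- $(A_3)$ The maps $f_o,h,\gamma$ are Lipschitz.
- $(A_4)$ The maps $\theta_1,\theta_2$ are Lipschitz, and $g$ is Lipschitz in its first three arguments, uniformly in $\hat x$.

Setting $\hat x=0$ and $e_y=0$ in the identity $f_s=f_o+g$ shows that $f_s$ is Lipschitz. Hence $G$ is Lipschitz, and

$$
\|\dot X\|\le L_G\|(X,E)\|\le L_G(\|X\|+\|E\|).\tag{3}
$$

By (2), a bounded time interval contains finitely many events. Between events, $X$ solves a globally Lipschitz equation, so solutions exist on $[0,\infty)$. The state $X$ is continuous, while $E$ and the right derivative $\dot X=G(X,E)$ are right–continuous. If $X(0)=0$ then $X\equiv0$, so we assume $X(0)\ne0$.

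By $(A_1),(A_2)$ we can fix $a_c,b_c,a_o,b_o>0$ such that, for all $s\ge0$,

$$
\alpha_{c,3}(s)\ge a_cs,\qquad\beta_c(s)\le b_cs,\qquad\alpha_{o,3}(s)\ge a_os,\qquad\beta_o(s)\le b_os.
$$

Set

$$
\Gamma=\frac{b_c}{a_c}+\Big(1+\frac{b_c}{a_c}\Big)\frac{b_o}{a_o},\qquad W(X)=\frac{V_c(\hat x)}{a_c}+\Big(1+\frac{b_c}{a_c}\Big)\frac{V_o(z)}{a_o},
$$

and choose any $\kappa_i>0$ and $\sigma'$ with

$$
\sum_i\kappa_i\le\sigma'<\frac1{\Gamma\sqrt{m+p}}.\tag{4}
$$

Let $\ell_i>0$ be a Lipschitz constant of $w_i$, and put $c=L_G(1+\sigma')$. The waiting times and thresholds of [4] are

$$
\tau_i=\frac1c\ln\Big(1+\frac{\kappa_i}{\ell_i}\Big),\qquad
\rho_i=\begin{cases}\kappa_i/L_{\gamma_i}&\text{for an actuator,}\\ \kappa_i/(2L_h)&\text{for a sensor.}\end{cases}\tag{5}
$$

Since $\|\hat x\|\le\|X\|$ and $\|\hat x+z\|\le\sqrt2\|X\|$, the policy (2) gives

$$
\|e_i(t)\|\le\rho_i\|w_i(X(t))\|\le\kappa_i\|X(t)\|\quad\text{when node $i$ is monitoring.}\tag{6}
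$$

### B. Stability of the Closed Loop

The first lemma bounds the sampling error.

**Lemma 1.** *Under $(A_3),(A_4)$, the policy (2) with parameters (4), (5) ensures $\|E(t)\|\le\sigma'\|X(t)\|$ for all $t\ge0$.*

*Proof.* Let $T\in[0,\infty]$ be the infimum of the times at which $\|\dot X\|>c\|X\|$. On $[0,T)$ we have $\frac d{dt}\|X\|^2\ge-2c\|X\|^2$, so $e^{ct}\|X(t)\|$ is nondecreasing. Hence, for finite $0\le s\le t\le T$, we have $X(t)\neq0$ and

$$
\|X(t)-X(s)\|\le c\int_s^t\|X\|\le\big(e^{c(t-s)}-1\big)\|X(t)\|.\tag{7}
$$

If node $i$ is waiting at time $t$, take for $s$ its last transmission time. Then

$$
\|e_i(t)\|\le\ell_i(e^{c\tau_i}-1)\|X(t)\|=\kappa_i\|X(t)\|.
$$

If it is monitoring, the same bound is (6). As there are at least two nodes,

$$
\|E(t)\|\le\Big(\sum_i\kappa_i^2\Big)^{1/2}\|X(t)\|<\sigma'\|X(t)\|,
$$

and (3) gives $\|\dot X(t)\|<c\|X(t)\|$. If $T$ were finite, this strict inequality would hold at $T$ and, by right–continuity, on some $[T,T+\delta)$. This contradicts the definition of $T$, so $T=\infty$. ∎

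The second lemma bounds the length of the trajectory.

**Lemma 2.** *Assume $(A_1)$–$(A_4)$, and let $\nu>0$ satisfy $\varepsilon:=1-\Gamma\sqrt{m+p}\,\nu>0$. If a solution satisfies*

$$
\int_0^t\|E\|\le\nu\int_0^t\|X\|\qquad\text{for all }t\ge0,\tag{8}
$$

*then $X(t)\to0$ and $\sup_{t\ge0}\|X(t)\|\le L_G(1+\nu)\,W(X(0))/\varepsilon$.*

*Proof.* Integrating $(A_1),(A_2)$ and using $V_c,V_o\ge0$ gives

$$
a_c\int_0^t|\hat x|\le V_c(\hat x(0))+b_c\int_0^t(|z|+|E|),\qquad a_o\int_0^t|z|\le V_o(z(0))+b_o\int_0^t|E|.
$$

(Zeros of $z$ do no harm. The function $b_o|E|-a_o|z|$ is nonnegative at these zeros. Over a component of $\{z\ne0\}\cap[0,t]$ with left endpoint $s$, its integral is at least $-V_o(z(s))$, which vanishes unless $s=0$. The same argument applies to $\hat x$.)

Combining the two inequalities and using (8),

$$
\int_0^t|X|\le W(X(0))+\Gamma\int_0^t|E|\le W(X(0))+(1-\varepsilon)\int_0^t|X|.
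$$

Thus $\int_0^\infty\|X\|\le W(X(0))/\varepsilon$, and (3), (8) give

$$
\int_0^\infty\|\dot X\|\le L_G(1+\nu)\,W(X(0))/\varepsilon.
$$

A curve of finite length has a limit, and this limit is $0$ because $\|X\|$ is integrable. Finally, $\|X(t)\|\le\int_t^\infty\|\dot X\|$. ∎

**Theorem 1** ([4, Theorem 1]). *Assume $(A_1)$–$(A_4)$, and let the transmissions be given by (2) with parameters (4), (5). Then the origin of (1) is globally asymptotically stable, and the inter–event times of node $i$ are at least $\tau_i>0$.*

*Proof.* The bound on the inter–event times is part of (2). By Lemma 1, Lemma 2 applies with $\nu=\sigma'$. It gives convergence, and also stability, since $W$ is continuous and $W(0)=0$. ∎

**Remark 1.** Condition (4) contains every choice of parameters made in [4]. There one takes a small weight $\lambda_c\le1$ and sets

$$
a_3(s)=\min\{\lambda_c\alpha_{c,3}(s),\ \alpha_{o,3}(s)-\lambda_cL_{\beta_c}s\},\qquad L_b=L_{\beta_c}+L_{\beta_o}.
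$$

One then requires $\sigma<a/L_b$, where $a=1/L_{a_3^{-1}}$. Since $a_3(s)\ge as$, we may take $b_c=L_{\beta_c}$, $b_o=L_{\beta_o}$, $a_c=a/\lambda_c$ and $a_o=a+\lambda_cb_c$. This gives

$$
\Gamma=(\lambda_cb_c+b_o)/a\le L_b/a<1/\sigma.
$$

Next, $\sigma'$ is chosen in [4] so that $\|E\|<\sigma'\|X\|$ implies $|E|<\sigma|X|$. Testing this on a coordinate vector $X$ and a vector $E$ with equal entries gives $\sqrt{m+p}\,\sigma'\le\sigma$. Together with the condition $\sum_i\kappa_i\le\sigma'$ of [4], this yields (4). ⋄

### C. A Second Reading of the Sensor Waiting Time

In [4] the waiting time of a sensor is printed with $L_{h_i}$ in place of $\ell_i$. Its derivation uses this number as a Lipschitz constant of $X\mapsto h_i(\hat x+z)$, which is the case proved above. If $L_{h_i}$ is read as a Lipschitz constant of $h_i$ itself, it can be smaller by a factor $\sqrt2$. The sensors then wait longer, and the derivation in [4] no longer applies. The conclusion nevertheless holds, because Lemma 2 needs the error bound only on average.

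**Proposition 1.** *Theorem 1 remains true if, for the sensors, $\ell_i$ is replaced in (5) by a Lipschitz constant $L_{h_i}$ of $h_i$.*

*Proof.* Define $T$ as in Lemma 1. We first show that $T=\infty$. Put

$$
k_1=1+\sum_{\rm actuators}\kappa_i,\qquad k_2=\sum_{\rm sensors}\kappa_i,\qquad\mu=\max\Big\{1,\frac{\sqrt2\,k_1}{1+\sigma'}\Big\}.
$$

For finite $t\le T$, the estimate (7) and the actuator bounds are unchanged, so $\|(X,e_u)\|\le k_1\|X\|$. The plant velocity $\dot x=f_o+g=f_s$ does not depend on $e_y$. Evaluating it at $e_y=0$ gives

$$
\|\dot x\|\le\sqrt2L_Gk_1\|X\|\le\mu c\|X\|.
$$

By (6) and the second inequality in (7), every sensor then satisfies $\|e_i\|\le\mu\kappa_i\|X\|$. Since $k_1+k_2\le1+\sigma'$, we have $\mu^2k_2^2\le\max\{k_2^2,2k_1k_2\}$. The first inequality in (3) now gives

$$
\|\dot X\|^2\le L_G^2(k_1^2+\mu^2k_2^2)\|X\|^2<L_G^2(k_1+k_2)^2\|X\|^2\le c^2\|X\|^2,
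$$

and $T=\infty$ follows as before.

Now let $[s,s')$ be an initial part of a waiting interval of sensor $i$. Put $P(t)=c\int_s^t\|X\|$, so that $\|e_i\|\le\sqrt2L_{h_i}P$ on this interval. Estimate $\int P$ once by (7), compute it once by exchanging the order of integration, and add:

$$
2\int_s^{s'}P\le\int_s^{s'}\Big[e^{c(t-s)}-1+c(s'-t)\Big]\|X(t)\|\,dt\le\frac{\kappa_i}{L_{h_i}}\int_s^{s'}\|X\|.
$$

The last step holds because the bracket is nondecreasing in $t$ and $s'-s\le\tau_i$. Thus $\int_s^{s'}\|e_i\|\le\kappa_i\int_s^{s'}\|X\|$. For monitoring sensors and for actuators, $\|e_i\|\le\kappa_i\|X\|$ holds pointwise. Summing over intervals and nodes gives (8) with $\nu=\sigma'$, and Lemma 2 applies. ∎

## IV. Examples of Systems Satisfying the Hypotheses

We compute the constants in (4) for systems of the kind considered in [4, Sec. IV]. Let

$$
\dot x=Ax+B\bar u+\phi(x),\qquad\dot{\hat x}=A\hat x+B\bar u+\phi(\hat x)+L(\bar y-C\hat x),
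$$

with $y=Cx$, $u=K\hat x$, $L\ne0$, and $\phi$ Lipschitz with $\phi(0)=0$. Then $(A_3),(A_4)$ hold, and (1) becomes

$$
\begin{aligned}
\dot{\hat x}&=(A+BK)\hat x+\phi(\hat x)+LCz-Be_u-Le_y,\\
\dot z&=(A-LC)z+\phi(\hat x+z)-\phi(\hat x)+Le_y.
\end{aligned}
$$

Suppose that there are symmetric $P_c,P_o>0$ and $\eta_c,\eta_o>0$ such that, for all $\hat x,z$,

$$
\begin{aligned}
2\hat x^TP_c\big((A+BK)\hat x+\phi(\hat x)\big)&\le-\eta_c\|\hat x\|^2,\\
2z^TP_o\big((A-LC)z+\phi(\hat x+z)-\phi(\hat x)\big)&\le-\eta_o\|z\|^2.
\end{aligned}
$$

In the linear case $\phi=0$, this holds whenever $A+BK$ and $A-LC$ are Hurwitz.

Following [4], take $V_c=2\sqrt{\hat x^TP_c\hat x}$ and $V_o=2\sqrt{z^TP_oz}$. Their gradients have norm at most $2\sqrt{\|P_c\|}$ and $2\sqrt{\|P_o\|}$, where matrix norms are spectral. Hence $(A_1),(A_2)$ hold with

$$
a_c=\frac{\eta_c}{\sqrt{n\|P_c\|}},\quad b_c=2\sqrt{\|P_c\|}\,\big\|(LC\ \ B\ \ L)\big\|,\quad a_o=\frac{\eta_o}{\sqrt{n\|P_o\|}},\quad b_o=2\sqrt{\|P_o\|}\,\|L\|.
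$$

## V. Conclusion

Under the Lipschitz and ISS hypotheses of [4], the stability of the event–triggered observer–based loop follows from the displacement estimate (7) and one integration of the ISS inequalities. The proof covers all the parameters admitted in [4]. Because stability needs only the integral bound (8), a short averaging argument also covers the longer sensor waiting times obtained from the Lipschitz constants of the output maps themselves.
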